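# Convexifying Optimal Control With Finitely Many Extra States: Converse Theorems

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Convexifying the velocity set turns an optimal control problem with convex state costs and constraints into a convex problem when the dynamics is $M(t)x+\varphi(t,a)$. This article asks whether other systems have exact convex relaxations once finitely many states are added. The added states, controls, and convex constraints are arbitrary. Exact means that the optimal value is preserved under every linear perturbation of the state cost. For smooth, strongly accessible systems $\dot x=f_0(x)+G(x)\varphi(a)$ with a compact control set and $G$ of full column rank, we prove that extra states do not help. If the graph of the convexified velocity set is nonconvex over a convex open set of feasible initial states, then an open subset admits no exact relaxation with finitely many states, whatever the stage cost. For general $C^2$ dynamics without state constraints and a fixed initial state, we prove a dichotomy. Either the dynamics is $M(t)x+\varphi(t,a)$ on the convex hulls of its reachable sets, or one control cost forces a gap of order at least $N^{-2}$ on every relaxation with $N$ extra states. This exponent cannot be improved in general.**

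*Index Terms*—**Convex relaxation, extended formulations, nonlinear control systems, optimal control.**

## I. INTRODUCTION

Which state-constrained optimal control problems (OCPs) can be rewritten exactly as convex OCPs? Table I lists the main constructions. Lee, Deka, and Tomlin [1] convexify the velocity set and the stage cost in the control. Their convexified OCP (COCP) is a convex program if the state cost and the state constraint are convex and

$$f(t,x,a)=M(t)x+\varphi(t,a). \tag{1}$$

The compact control set and the control cost may be nonconvex. Lossless convexification [2] also assumes linear dynamics.

The usual way to go beyond these conditions is to add states. Second moments convexify linear-quadratic problems with indefinite costs when the control is unconstrained [3]. Occupation measures convexify general nonlinear systems [4], but their state is a whole probability distribution. Finite constructions in the same spirit include moment relaxations [5], Koopman lifts [6], and graphs of convex sets [7]. One may hope that a well-chosen finite set of extra states makes a given nonlinear system exactly convex.

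TABLE I
CONVEX REFORMULATIONS OF OCPs

| method | dynamics | extra states | exactness |
|---|---|---|---|
| COCP [1] | (1) | none | yes, as constraint violation tends to zero |
| second moments [3] | linear, unconstrained control | finitely many | for quadratic costs |
| occupation measures [4] | general | infinitely many | yes, for relaxed controls |
| truncated moments [5] | polynomial | finitely many | in the limit, for relaxed controls |
| any convex relaxation (Theorem 1) | as in Assumption 2, nonconvex graph | finitely many | fails on an open set of initial states |

Earlier negative results do not decide this question. Obstructions to Koopman embeddings [8] concern lifts with linear dynamics, which is a much narrower class than convex differential inclusions. Hardness results [9] say nothing about a fixed low-dimensional system lifted with arbitrarily complicated convex sets. The gaps in [10] separate ordinary from relaxed controls and are caused by the state constraint. Closest in spirit are Yannakakis's lower bounds for extended formulations of polytopes [11], and Buchheim's extended formulations for switching constraints on the control [12]. To our knowledge, no earlier result excludes all finite-dimensional convex relaxations for a general class of nonlinear dynamics.

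Our argument rests on one observation. A convex relaxation with finitely many states must give the same state to two different mixtures of trajectories, and so must allow the past of one to be joined to the future of the other. This creates a gap if some cost has many minimizers whose pasts determine their futures. The main work is to construct such a cost from an arbitrary nonconvexity of the dynamics.

The article makes two contributions.

1) For smooth, time-invariant, strongly accessible systems $f_0(x)+G(x)\varphi(a)$ with $G$ of full column rank, exact finite relaxations can exist throughout a convex open set of feasible initial states only if the COCP's dynamic constraint is already convex there. This holds for every stage cost and every compact control set (Theorem 1).

2) For general $C^2$ dynamics without state constraints, condition (1) on the convex hulls of the reachable sets is necessary and sufficient for exact finite relaxations to exist for all control costs. When it fails, we bound the gap from below in terms of the number of states (Theorem 2).

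Section II defines the relaxations. Sections III and IV state and prove the two theorems. Section V gives examples, and Section VI concludes.

Throughout, "co" is the convex hull, $D^2$ is the Hessian, and inequalities between symmetric matrices are in the semidefinite order. The support function of a set $U$ is $h_U$.

## II. STATE-CONSTRAINED OCP AND ITS CONVEX RELAXATIONS

For a measurable control $\alpha:[0,T]\to A$, let the state $x(t)\in\mathbb R^n$ and the accumulated cost $y(t)$ solve

$$\dot x=f(t,x,\alpha),\quad \dot y=L(t,x,\alpha),\qquad x(0)=x_0,\quad y(0)=0. \tag{2}$$

We call $w=(x,y)$ a *path*. It is *feasible* if $x(t)$ lies in a given closed set $X$ for all $t$. For smooth $\ell:[0,T]\to\mathbb R^n$, define

$$\vartheta(\ell):=\inf_{w\text{ feasible}}\ y(T)+\int_0^T\ell(t)\cdot x(t)\,dt. \tag{3}$$

For example, if $L$ is $|x|^2$ plus a control cost, then (3) is, up to constants, the family of quadratic tracking problems with reference $-\ell/2$.

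*Assumption 1:* The set $A$ is compact. The dynamics $f$ is continuous and uniformly Lipschitz in $x$. The cost $L$ is measurable in $t$, continuous in $(x,a)$, and bounded on bounded sets.

All trajectories from $x_0$ then obey a common speed bound. We also use the relaxation theorem [13]: piecewise constant controls are weak* dense among relaxed (probability-valued) controls, and $w$ depends continuously on the relaxed control in the uniform norm.

*Definition 1:* A *convex relaxation of order $N$* is a convex set $\mathcal Z$ of pairs $(w,z)$, with $w=(x,y)$ continuous and $z:[0,T]\to\mathbb R^N$ arbitrary, such that:

- R1. every feasible path $w$ has some $z$ with $(w,z)\in\mathcal Z$;
- R2. if two elements of $\mathcal Z$ agree at a time $\tau$, then the function equal to the first before $\tau$ and to the second after $\tau$ is in $\mathcal Z$.

Let $\vartheta_{\mathcal Z}(\ell)$ be the infimum over $\mathcal Z$ of the cost in (3). The *gap* is $\vartheta(\ell)-\vartheta_{\mathcal Z}(\ell)$, and $\mathcal Z$ is *exact* if the gap vanishes for every $\ell$.

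R2 is Willems's axiom of state [14]. It holds for any convex OCP with state $(x,y,z)$, any number of controls, and any time-varying convex constraints that are pointwise in time. Finitely many global variables can be included as constant states. The set $\mathcal Z$ may depend on $f,L,X,x_0$, and $T$, and $z(t)$ need not be a function of $x(t)$.

As an example, take any $C^1$ dictionary $\Psi(t,x)\in\mathbb R^N$. Require $(x,z,\dot x,\dot y,\dot z)$ to lie at each time in the convex hull of

$$\{(\xi,\ \Psi,\ f,\ L,\ \Psi_t+\Psi_xf)\mid \xi\in X,\ a\in A\},$$

where the functions are evaluated at $(t,\xi,a)$. With the initial condition, this is a relaxation of order $N$. Monomials give the moment relaxation in the state.

## III. EXTRA STATES DO NOT GIVE EXACTNESS

Section III-A states the main theorem. Sections III-B and III-C develop the tools, and Section III-D gives the proof.

### A. Main Theorem

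*Assumption 2:* The dynamics is $f=f_0(x)+G(x)\varphi(a)$, with $f_0,G$ of class $C^\infty$ and $\varphi$ continuous. The set $U:=\operatorname{co}\varphi(A)\subset\mathbb R^m$, $m\ge1$, has nonempty interior. Moreover, $\Omega$ is a convex open set such that:

- B1. every initial state in $\Omega$ has a feasible path;
- B2. $G(x)$ has rank $m$ on $\Omega$;
- B3. on a dense subset of $\Omega$, the smallest Lie algebra that contains the columns of $G$ and is closed under bracketing with $f_0$ spans $\mathbb R^n$.

B3 is the strong accessibility rank condition [15]. The condition on the interior of $U$ is a normalization, obtained by passing to its affine hull. Write $F(x):=f_0(x)+G(x)U$. Up to a sign, the dynamic constraint of the COCP over $\Omega$ is

$$\{(x,v)\mid x\in\Omega,\ v\in F(x)\}. \tag{4}$$

*Theorem 1:* Suppose Assumptions 1 and 2 hold and the set (4) is not convex. Then $\Omega$ contains a nonempty open set $O$ such that, for every $x_0\in O$ and every stage cost $L$, no convex relaxation of finite order is exact.

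*Corollary 1:* Suppose Assumptions 1 and 2 hold with $X=\Omega=\mathbb R^n$, and $L=L(t,x)$ is convex in $x$. The following are equivalent.

1) Every initial state has an exact convex relaxation of finite order.
2) Every initial state has an exact convex relaxation of order zero.
3) $F(x)=Mx+F(0)$ for a constant matrix $M$.

### B. Splicing and Ties

The first lemma turns many tied minimizers into a gap. It plays the role that fooling sets play for polytopes [11].

*Lemma 1:* Let $\mathcal Z$ have order $N$. Set $K=n+N+3$, and fix $\tau\in(0,T)$ and $\eta>0$. Let $J$ and $\phi^\pm_\sigma$, $\sigma\in\{-1,1\}^K$, be affine functionals on Lipschitz curves, where $\phi_\sigma^-$ depends only on the restriction to $[0,\tau]$ and $\phi_\sigma^+$ only on the restriction to $[\tau,T]$. Put $J_\sigma=J+\phi^-_\sigma-\phi^+_\sigma$. Suppose there are feasible paths $w_1,\dots,w_K$ such that, for all $i$ and $\sigma$,

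$$J(w_i)\le\eta/4,\qquad |\phi^\pm_\sigma(w_i)-\eta\sigma_i|\le\eta/4, \tag{5}$$

$$J_\sigma(w)\ge-\eta/4\quad\text{for every path }w. \tag{6}$$

Then, for some $\sigma$ and some $(\hat w,\hat z)\in\mathcal Z$, the value $J_\sigma(\hat w)$ is at least $\eta$ below the infimum of $J_\sigma$ over all paths. The state component of $\hat w$ starts at $x_0$ and obeys the common speed bound.

*Proof:* Choose $(w_i,z_i)\in\mathcal Z$. Their values at $\tau$ are $K$ points of $\mathbb R^{K-2}$. By Radon's theorem, there are probability vectors $\theta,\theta'$ with disjoint supports such that $\sum\theta_i(w_i,z_i)$ and $\sum\theta'_i(w_i,z_i)$ agree at $\tau$. Both mixtures lie in $\mathcal Z$, and by R2 so do their two splices.

The sum of the splices equals the sum of the mixtures. Hence $J\le\eta/4$ on at least one splice $\hat w$, say the one with past $\theta$ and future $\theta'$. Take $\sigma_i=-1$ on the support of $\theta$ and $\sigma_i=1$ elsewhere. Then $\phi^-_\sigma(\hat w)\le-3\eta/4$ and $\phi_\sigma^+(\hat w)\ge3\eta/4$. Thus $J_\sigma(\hat w)\le-5\eta/4$, and (6) completes the proof. ∎

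The next lemma produces the ties in a model problem.

*Lemma 2:* Let $U\subset\mathbb R^m$ be compact and convex with nonempty interior. Let $Q$ be a quadratic polynomial whose Hessian has a negative eigenvalue. For every $K$, there is a $\frac12$-periodic $\pi\in L^1(0,1;\mathbb R^m)$ such that

$$j(v):=Q\Big(\int_0^1v\,ds\Big)-\int_0^1\pi\cdot v\,ds,\qquad v:[0,1]\to U, \tag{7}$$

has $K$ linearly independent minimizers, and all its minimizers are $\frac12$-periodic.

*Proof:* (i) Choice of $\pi$

Let $\zeta$ be a standard Gaussian vector and set $\Phi(\xi):=\mathbb E\,h_U(\xi+\zeta)$. This function is smooth, with $\nabla\Phi\in U$. Also $D^2\Phi>0$, because each second directional derivative of $h_U$ is a nonzero nonnegative measure. Choose $\kappa>0$ with $D^2\Phi\ge\kappa I$ on the unit ball.

Choose $b_1,\dots,b_R\in\operatorname{int}U$ such that every point of $U$ is at distance less than $\kappa K^{-m}$ from one of them. Let $-\beta<0$ be the least eigenvalue of $D^2Q$, and fix $0<\varrho<\kappa\beta/R$.

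Regard $[0,1]$ as a probability space. Realize $\zeta$, and an independent uniform index $\iota\in\{1,\dots,R\}$, as $\frac12$-periodic functions of $s$. For vectors $\pi_1,\dots,\pi_R$, put

$$\pi(s)=\pi_{\iota(s)}+\varrho\,\zeta(s).$$

Minimizers of $j$ exist by weak* compactness. By the first-order condition, a minimizer $v$ maximizes $(\pi(s)+p)\cdot u$ over $u\in U$ for almost every $s$, where $p=-\nabla Q(\int v)$. The law of $\pi$ has a positive density, and $h_U$ is differentiable almost everywhere. Therefore

$$v(s)=\nabla h_U(\pi(s)+p)\quad\text{a.e.} \tag{8}$$

So all minimizers are periodic, and distinct minimizers have distinct $p$.

Now choose $(\pi_k)$ to maximize the concave function $\min j+R^{-1}\sum_k\pi_k\cdot b_k$. A maximizer exists because $b_k\in\operatorname{int}U$ makes this function tend to $-\infty$ at infinity. By Danskin's theorem [16], $(b_k)$ is a convex combination of the vectors $(\mathbb E[v\mid\iota=k])_k$ of minimizers $v$. Thus there are distinct minimizers $v_i$, with parameters $p_i$, and probability weights $\theta_i$ such that

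$$b_k=\sum_i\theta_i\nabla\Phi\big((\pi_k+p_i)/\varrho\big),\qquad k=1,\dots,R. \tag{9}$$

(ii) There are more than $K^m$ minimizers

Otherwise we may assume $\theta_1\ge K^{-m}$. Define

$$\Xi(\xi)=\sum_i\theta_i\Phi\big(\xi+(p_i-p_1)/\varrho\big),\qquad \xi_k=(\pi_k+p_1)/\varrho .$$

Then $\Xi$ is convex, $D^2\Xi\ge\kappa K^{-m}I$ on the unit ball, and $b_k=\nabla\Xi(\xi_k)$ by (9). Since $\nabla\Xi(0)\in U$, some $k$ has $|\nabla\Xi(\xi_k)-\nabla\Xi(0)|<\kappa K^{-m}$. This forces $|\xi_k|<1$.

On the set $\{\iota=k\}$, replace $v_1$ by $\nabla h_U(\xi+\zeta)$ for $\xi$ near $\xi_k$. At $\xi=\xi_k$ this is $v_1$ itself. Use $u=\nabla\Phi(\xi)$ as a local coordinate. Euler's identity gives

$$\mathbb E[\zeta\cdot\nabla h_U(\xi+\zeta)]=\Phi(\xi)-\xi\cdot u=-\Phi^*(u),$$

where $\Phi^*$ is the convex conjugate. Up to affine terms in $u$, the cost is therefore $Q(\text{const}+u/R)+(\varrho/R)\Phi^*(u)$. Its Hessian at the minimizer is

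$$R^{-2}D^2Q+(\varrho/R)\,D^2\Phi(\xi_k)^{-1}\le R^{-2}D^2Q+\frac{\varrho}{R\kappa}I .$$

This has a negative eigenvalue by the choice of $\varrho$, a contradiction.

(iii) Linear independence

Let $\Sigma$ be the support of the distributional Fourier transform of $\nabla h_U$. It is a cone, by homogeneity.

Suppose $\Sigma\subset e^\perp$ for some $e\ne0$. Tempered distributions have finite order, so a sufficiently high derivative of $h_U$ in the direction $e$ would vanish. Then $s\mapsto h_U(se)$ would be a polynomial, although it has a kink at zero. Hence $\Sigma$ contains a basis $e_1,\dots,e_m$.

By (ii), there are an index $k$ and $K$ minimizers whose numbers $e_k\cdot p_i$ are distinct. Suppose $\sum c_iv_i=0$ for these minimizers. By (8), $\sum c_i\nabla h_U(\cdot+p_i)=0$ almost everywhere on $\mathbb R^m$. Hence $\sum c_i\exp(\sqrt{-1}\,p_i\cdot\xi)$ vanishes on $\Sigma$, and in particular on the ray through $e_k$. The frequencies on this ray are distinct, so all $c_i$ are zero. ∎

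### C. A Value Function That Is Concave in a Control Direction

To embed (7) in the OCP, we need negative curvature in a direction that the control moves directly. The nonconvexity of (4) may lie in other directions, so it has to be transported.

A *value function of horizon $t$* is a function

$$\xi\mapsto b(\xi)+\min\Big\{\int_0^tq\cdot\dot x\,ds\ \Big|\ \dot x\in F(x),\ x(0)=\xi\Big\}, \tag{10}$$

where $b$ is affine and $q\in L^1(0,t;\mathbb R^n)$. A function on an open set is *$t$-attainable* if it is a locally uniform limit of such functions. Attainability is preserved by nonnegative scaling, addition of affine functions, locally uniform limits, and increasing $t$.

*Lemma 3:* Under the hypotheses of Theorem 1, there are $t_*\in(0,T/2]$, a nonempty open set $O\subset\Omega$, and a smooth $t_*$-attainable function $V$ on $O$ such that:

1) solutions of $\dot x\in F(x)$ from $O$ stay in $\Omega$ for time $2t_*$;
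2) $G^\top D^2V\,G$ has a negative eigenvalue at every point of $O$.

*Proof:* (i) A smooth Hamiltonian

Let $h(x,q):=\max_{v\in F(x)}q\cdot v$. Let $Z:[0,1]\to\mathbb R^n$ have the standard Gaussian law, and set

$$H(x,p):=\mathbb E\,h(x,Z-p)=-p\cdot f_0(x)+\Phi_x(-G(x)^\top p),$$

where $\Phi_x(\xi):=\mathbb E\,h_U(\xi+G(x)^\top Z)$. By B2, the Gaussian vector $G^\top Z$ is nondegenerate. So $H$ is smooth on $\Omega\times\mathbb R^n$, and

$$H_p=-\big(f_0+G\,u(x,p)\big),\qquad H_{pp}=G\,D^2\Phi_x\,G^\top,\qquad D^2\Phi_x>0, \tag{11}$$

where $u(x,p):=\nabla\Phi_x(-G^\top p)\in U$.

For $x$ in a compact set, $|H_x|\le C(1+|p|)$ and $|\Phi_x-h_U|\le C$. Maximizing $\xi\cdot\bar u-\Phi_x(\xi)$ shows that each $\bar u\in\operatorname{int}U$ equals $u(x,p)$ for some $p$, bounded uniformly over such $x$.

Since (4) is nonconvex, some $h(\cdot,q)$ is not concave on $\Omega$. As $H(x,-sq)/s\to h(x,q)$ for $s\to\infty$, the smooth function $g:=-H(\cdot,p_0)$ is nonconvex for a suitable $p_0$.

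Choose a point $\bar x$ satisfying B3 and a radius $r$ such that $\bar B_{2r}\subset\Omega$ and $D^2g$ has a negative eigenvalue throughout $\bar B_{2r}$. All balls are centered at $\bar x$. Let $c_1$ bound the speed on $\bar B_{2r}$, and put $t_*=\frac12\min\{T,r/c_1\}$. Property 1) then holds for every $O\subset B_r$.

(ii) Smooth Hamilton–Jacobi solutions are attainable

Define

$$S_\delta V(\xi):=\min\Big\{V(x(\delta))-\int_0^\delta Z(s/\delta)\cdot\dot x\,ds\ \Big|\ \dot x\in F(x),\ x(0)=\xi\Big\}.$$

This operator maps value functions of horizon $t$ to value functions of horizon $t+\delta$. It is nonexpansive from the uniform norm on $B_{r'}$ to that on $B_{r'-c_1\delta}$. Taylor expansion gives

$$S_\delta V=V-\delta H(\cdot,\nabla V)+O(\delta^2) \tag{12}$$

locally uniformly for $V\in C^2$. Applying (12) to $V(x)=p_0\cdot x$ shows that $g=\lim(S_\delta V-V)/\delta$ is $(t_*/2)$-attainable on $B_r$.

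Now let $r'\le r$, and let $V$ be a smooth solution of

$$V_t+H(x,\nabla V)=0,\qquad 0\le t\le t',\quad x\in B_{r'-c_1t}. \tag{13}$$

By (12) and nonexpansiveness, $S_{t/k}^kV(0,\cdot)\to V(t,\cdot)$ locally uniformly. This is the smooth case of the usual convergence argument for monotone schemes [17]. Hence, if $V(0,\cdot)$ is $t_0$-attainable, then $V(t,\cdot)$ is $(t_0+t)$-attainable.

(iii) If the lemma fails, no shock forms

Suppose the lemma is false. Then

$$G^\top D^2V\,G\ge0 \tag{14}$$

for every smooth $t_*$-attainable $V$ on an open subset of $B_r$.

Let $V(0,\cdot)$ be smooth and $t_0$-attainable on $B_{r'}$, with bounded gradient and Hessian. We claim that (13) has a smooth solution with bounded gradient and Hessian whenever $t_0+t'\le t_*$ and $c_1t'<r'$.

We use the method of characteristics, $\dot x=H_p$, $\dot p=-H_x$ [18]. For a time depending only on the gradient and Hessian bounds, the characteristic map has derivative within $1/2$ of the identity. It moves points by at most $c_1t$. It is therefore a diffeomorphism whose image contains $B_{r'-c_1t}$, and it defines a smooth solution there. To continue this solution up to $t'$, it suffices to prove a priori bounds.

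Every point of the domain lies on a characteristic that stays in the domain back to time zero. Gronwall's inequality bounds $p=\nabla V$ along it. The Hessian $P=D^2V$ satisfies

$$\dot P=-PH_{pp}P-PH_{px}-H_{px}^\top P-H_{xx}, \tag{15}$$

where $H_{px}$ is the $x$-Jacobian of $H_p$. Since $H_{pp}\ge0$, comparison with the linear equation gives $P\le c_2I$ for some $c_2>0$. By (14),

$$\|(c_2I-P)G\|^2\le\|c_2I-P\|\;\|G^\top(c_2I-P)G\|\le C(1+\|P\|).$$

By (11), the quadratic term in (15) thus grows only linearly in $\|P\|$. Gronwall's inequality bounds $P$, which proves the claim.

(iv) A broken characteristic with controllable linearization

Apply Krener's construction [19] to the system with time added as a state. By B3, there is a control from $\bar x$ with $n+1$ constant pieces, values in $\operatorname{int}U$, and total duration $t_1<t_*/2$, for which the map from the durations to the total time and the final state has a nonsingular Jacobian.

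At fixed total time, the derivative with respect to a switching time is a vector in the range of $G$, transported by the linearized flow. These derivatives span $\mathbb R^n$, so the linearization along the trajectory is controllable. The same holds for the time-reversed trajectory. It starts at the endpoint $x_1$ and solves $\dot x=-(f_0+G\bar u(t))$ with $\bar u$ piecewise constant.

Partition $[0,t_1]$ finely, including the switching times of $\bar u$. Starting from $x_1$, follow the characteristic equations on each piece, resetting $p$ at its beginning so that $u(x,p)=\bar u(t)$. By (i), these costates are uniformly bounded. Hence $u(x(t),p(t))\to\bar u(t)$ uniformly as the mesh tends to zero.

Controllability Gramians depend continuously on the control. We may thus fix a partition for which the linearization along this broken characteristic is controllable. The characteristic stays in $B_{r/2}$, since $c_1t_1<r/4$.

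(v) Contradiction

For $\Lambda\ge0$, start from $V=\Lambda g$ on $B_r$ and solve (13) piece by piece using (iii). At the beginning of each piece, add a linear function so that $\nabla V$ at the current point is the chosen costate. This changes neither attainability nor the Hessian.

We obtain a continuous solution $P^\Lambda$ of (15) on all of $[0,t_1]$, with $P^\Lambda(0)=\Lambda D^2g(x_1)$. The coefficients of (15) do not depend on $\Lambda$. Define

$$\dot\Gamma=(H_{px}+H_{pp}P^0)\Gamma,\quad\Gamma(0)=I,\qquad W(t)=\int_0^t\Gamma^{-1}H_{pp}\Gamma^{-\top}ds .$$

By (11), $H_{px}+H_{pp}P^0$ differs from the state matrix of the linearization by a feedback term with range in that of $G$. Feedback preserves controllability, so $W(t_1)>0$.

By (15), $E:=\Gamma^\top(P^\Lambda-P^0)\Gamma$ satisfies $\dot E=-E\dot WE$. Thus $Y:=E\,(I+WE(0))-E(0)$ solves $\dot Y=-E\dot WY$ with $Y(0)=0$, and

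$$E(t_1)\big(I+\Lambda W(t_1)D^2g(x_1)\big)=\Lambda D^2g(x_1). \tag{16}$$

The matrix $W(t_1)D^2g(x_1)$ has a negative eigenvalue. Choose $\Lambda>0$ so that the bracket in (16) annihilates a corresponding eigenvector $\xi$. Then (16) gives $D^2g(x_1)\xi=0$, a contradiction. ∎

### D. Proof of the Main Theorem

*Proof of Theorem 1:* Take $t_*,O,V$ from Lemma 3. Fix $x_0\in O$ and a relaxation $\mathcal Z$ of order $N$, and put $K=n+N+3$.

(i) The model problem

After adding an affine function, $V(x_0)=0$ and $\nabla V(x_0)=0$. Apply Lemma 2 to

$$Q(u)=\tfrac12\big(f_0(x_0)+G(x_0)u\big)^\top D^2V(x_0)\big(f_0(x_0)+G(x_0)u\big).$$

We obtain $\pi$, $j$, and independent minimizers $v_1,\dots,v_K$. For each $\sigma$, choose a bounded $\frac12$-periodic $\psi_\sigma$ with $\int_0^{1/2}\psi_\sigma\cdot v_i=\sigma_i$ for all $i$.

The functional $\Delta_\sigma(v)=\int_0^{1/2}\psi_\sigma\cdot v-\int_{1/2}^1\psi_\sigma\cdot v$ vanishes on all minimizers of $j$. As $\eta\to0$, minimizers of $j+\eta\Delta_\sigma$ cluster weak* only at minimizers of $j$. Hence we can fix $\eta>0$ with

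$$j+\eta\Delta_\sigma\ge\min j-\eta/8\qquad\text{for all }\sigma. \tag{17}$$

(ii) Embedding in the OCP

Let $0<\epsilon\le t_*$. For a solution of $\dot x=f_0+Gu$ from $x_0$ with $u(t)\in U$, put $v(s)=u(\epsilon s)$ for $s\in[0,1]$. Uniformly over controls,

$$\epsilon^{-2}V(x(\epsilon))=Q\Big(\int_0^1v\Big)+O(\epsilon),$$

$$\hat v(s):=G(x_0)^{+}\big(\dot x(\epsilon s)-f_0(x_0)\big)=v(s)+O(\epsilon),$$

where $G^+$ is a left inverse. Note that $\hat v$ is an affine function of the trajectory.

Choose a value function (10) of horizon $t_*$, with data $(b,q)$, that is within $\epsilon^3$ of $V$ on a fixed neighborhood of $x_0$. Define

$$J=\frac1{\epsilon^{2}}\Big[b(x(\epsilon))+\int_0^{t_*}q(s)\cdot\dot x(\epsilon+s)\,ds\Big]-\int_0^1\pi\cdot\hat v\,ds-\min j,$$

$$\phi_\sigma^-=\eta\int_0^{1/2}\psi_\sigma\cdot\hat v\,ds,\qquad\phi_\sigma^+=\eta\int_{1/2}^1\psi_\sigma\cdot\hat v\,ds.$$

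Every trajectory satisfies $J\ge j(v)-\min j-O(\epsilon)$. By (17), condition (6) holds for small $\epsilon$.

Next use $v_i$ on $[0,\epsilon]$, followed by a minimizer in (10). This gives $J=O(\epsilon)$ and $\phi^\pm_\sigma=\eta\sigma_i+O(\epsilon)$. Fix $\epsilon$ small. The functionals are continuous under uniform convergence with bounded speed, so the relaxation theorem gives $A$-valued controls on $[0,\epsilon+t_*]$ that satisfy (5). Their trajectories stay in $\Omega\subset X$ and extend to feasible paths by B1.

Lemma 1 applies with $\t\! au=\epsilon/2$.

(iii) Conversion to a cost of the form (3)

The resulting $J_\sigma$ is a constant plus $\int_0^T\tilde q\cdot\dot x$, with $\tilde q\in L^1$. Approximate $\tilde q$ in $L^1$ by a smooth function supported in $(0,T)$, and integrate by parts. The common speed bound gives a smooth $\ell$ with

$$\int_0^T\ell\cdot\hat x\,dt\le\inf_{\text{paths}}\int_0^T\ell\cdot x\,dt-\eta/2 .$$

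The value $y(T)$ is bounded over all paths, and $\hat y(T)$ is finite. So the gap at $s\ell$ is at least $s\eta/2-C$, which is positive for large $s$. ∎

*Proof of Corollary 1:* If 3) holds, the absolutely continuous solutions of $\dot x\in Mx+F(0)$, $\dot y\ge L(t,x)$ from $(x_0,0)$ form a relaxation of order zero. This is the COCP, and it is exact by the relaxation theorem. Clearly 2) implies 1).

If 1) holds, Theorem 1 shows that each $h(\cdot,q)$ is concave on $\mathbb R^n$. The sum $h(x,q)+h(x,-q)$ is concave and nonnegative, hence constant in $x$. So $h(x,q)=h(0,q)+\mu(q)\cdot x$ for some positively homogeneous $\mu$.

The function $q\mapsto\mu(q)\cdot x=\lim_{s\to\infty}h(sx,q)/s$ is convex for both $x$ and $-x$, and is therefore linear. Thus $\mu(q)=M^\top q$, which is 3). ∎

*Remark 1:*

1) The lower bound (6) holds for infeasible paths too. The gap therefore persists if the state constraint is imposed with vanishing violation, as in [1].
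2) Corollary 1 needs both B2 and B3. The system $\dot x=ax$, $|a|\le1$, violates B2 at the origin. The system $\dot x_1=a$, $\dot x_2=\sin x_2$ violates B3. Each has a convex set of trajectories from every initial state, and neither satisfies 3).

## IV. GENERAL DYNAMICS AND THE SIZE OF THE GAP

Under (1), the COCP is convex for every control cost. If the same is required of a relaxation, Assumption 2 can be dropped and the obstruction becomes quantitative. Let $\mathcal R_t$ be the closure of the set reachable from $x_0$ at time $t$.

*Theorem 2:* Suppose Assumption 1 holds with $X=\mathbb R^n$. Suppose $f$ is twice differentiable in $(t,x)$, with derivatives continuous in $(t,x,a)$. Fix $x_0$.

1) Suppose that, for each $t<T$, $f$ has the form (1) on $\operatorname{co}\mathcal R_t\times A$. Then there is an exact relaxation of order zero for every $L=L^x(t,x)+L^a(t,a)$ with $L^x$ convex in $x$.

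2) Otherwise, there are $c>0$ and one cost $L=L(t,a)$, continuous in $a$ and piecewise continuous in $t$, such that every convex relaxation of order $N$ satisfies

$$\sup_{\|\ell\|_{L^1}\le1}\big[\vartheta(\ell)-\vartheta_{\mathcal Z}(\ell)\big]\ge\frac{c}{(N+1)^2}. \tag{18}$$

*Proof:* Part 1) is the construction of [1]. A convex combination of relaxed trajectories solves the state equation for the same combination of controls. So relaxed trajectories, with $\dot y$ bounded below by the relaxed stage cost, form a convex relaxation. The relaxation theorem makes it exact. We prove part 2).

(i) Two switching times interact

We claim that, for some piecewise constant control and some $t_3\le T$, the mixed derivative of $x(t_3)$ with respect to two distinct switching times is nonzero.

Suppose not, and fix $\tau<t$. Allowing pieces of zero length, any two piecewise constant pasts on $[0,\tau]$ share a sequence of values and differ only in their switching times. The same holds for futures on $[\tau,t]$. Vanishing mixed derivatives then imply that exchanging the futures of two controls $\alpha,\alpha'$ preserves $x^\alpha(t)+x^{\alpha'}(t)$.

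Make this exchange at every point of a uniform grid, and refine the grid. Both resulting controls converge to the equal mixture of $\alpha$ and $\alpha'$. By density and continuity, the trajectory is an affine function of the relaxed control. In particular, $\mathcal R_t$ is convex.

For $\xi,\xi'\in\mathcal R_t$ with midpoint $\bar\xi$, continue from these points with constant controls $a,a'$. Right derivatives at $t<T$ give

$$f(t,\xi,a)+f(t,\xi',a')=f(t,\bar\xi,a)+f(t,\bar\xi,a').$$

Taking $a=a'$ shows that $f(t,\cdot,a)$ is affine on $\mathcal R_t$. Exchanging $a$ and $a'$ shows that $f(t,\xi,a)-f(t,\xi,a')$ does not depend on $\xi$. This is (1), a contradiction.

Hence, for some $p_3$ with $|p_3|=1/2$, the function $\Theta(s_1,s_2):=p_3\cdot x(t_3)$ of two switching times has $\Theta_{12}\ne0$ at a point $\bar t=(t_1,t_2)$, where $t_1<t_2<t_3$. Moving $\bar t$ slightly, we can also arrange $\Theta_1\ne0$ and $\Theta_2\neq0$. Extend this reference control to $[0,T]$.

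Let $a_i^-$ and $a_i^+$ be its values before and after $t_i$, and put

$$f_i=f(\cdot,\cdot,a_i^+),\qquad \Delta_i=f(\cdot,\cdot,a_i^-)-f_i .$$

Since $\Theta_i\ne0$, the vector $\Delta_i$ is nonzero at the $i$th reference switching point.

(ii) A segment of minimizers

For now, use the reference control outside small windows $I_i$ around $t_i$. Inside $I_i$, let $\dot x=f_i+v_i\Delta_i$ with $0\le v_i\le1$.

The gradient of $p_3\cdot x(t_3)$ with respect to $v_i$ is $\chi_i=p\cdot\Delta_i$, where $p$ is the adjoint solution with $p(t_3)=p_3$. In its time derivative, the terms containing $v_i$ cancel:

$$\dot\chi_i=p\cdot\big(\partial_t\Delta_i+D_x\Delta_i\,f_i-D_xf_i\,\Delta_i\big).$$

Let $\beta_i$ be this quantity at the reference switching point, and put $S=D^2\Theta(\bar t)-\operatorname{diag}(\beta_1,\beta_2)$.

The matrix $S$ is linear in $p_3$, and $S_{12}\ne0$. After changing the sign of $p_3$ if necessary, its least eigenvalue $-\lambda$ is negative. A unit eigenvector $e$ has both components nonzero. Also $e_1e_2\Theta_{12}<0$, since otherwise changing one sign would lower the Rayleigh quotient.

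Set $I_i=\{t_i+e_ir:|r|\le\delta\}$, and define $\omega_i(t_i+e_ir)=-\Theta_i(\bar t+re)$. Consider

$$J_0(v)=p_3\cdot x(t_3)+\sum_{i=1}^2\int_{I_i}\omega_iv_i\,dt-\text{const},$$

normalized to vanish at the reference control. We have $\dot\omega_i(t_i)=\lambda-\beta_i$. So, for small $\delta$,

$$\dot\chi_i+\dot\omega_i\ge\lambda/2\quad\text{on }I_i,\text{ for every }v. \tag{19}$$

Given $v$, let $v_i^*=\mathbf 1\{t<t_i+e_ir_i\}$ have the same integral over $I_i$ as $v_i$. This defines $r_1$ and $r_2$. The primitive $\rho_i$ of $v_i^*-v_i$ is nonnegative and vanishes at both ends of $I_i$. Put $D=\sum_i\int_{I_i}\rho_i$. Differentiating along the segment from $v^*$ to $v$, integrating by parts, and using (19) gives

$$J_0(v)\ge J_0(v^*)+\lambda D/2 .$$

As a function of $(r_1,r_2)$, $J_0(v^*)$ vanishes with its gradient on the diagonal. Its mixed derivative is at most $-2c_0<0$ for small $\delta$. Integrating that derivative over a triangle, as for potentials in one-dimensional optimal transport [20], yields

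$$J_0(v)\ge c_0(r_1-r_2)^2+\lambda D/2. \tag{20}$$

Moreover, $J_0(v)=0$ when $v=v^*$ and $r_1=r_2$.

(iii) Reading the switching times from the state

Put $K=n+N+3$ and $\eta=\kappa/K^2$, with $\kappa$ to be fixed. Choose $K$ equally spaced points $r^1,\dots,r^K$ in $[-\delta/2,\delta/2]$. Disjoint bumps give functions $\psi_\sigma\in C_c^\infty(-\delta,\delta)$ with

$$\psi_\sigma(r^k)=\eta\sigma_k,\quad|\psi_\sigma|\le\eta,\quad|\psi_\sigma'|^2\le C_\delta\kappa\eta,\quad|\psi_\sigma''|\le C_\delta\kappa .$$

Choose $\nu_i$ with $\nu_i\cdot\Delta_i=1$ at the reference switching point. With $b_i(t)=\psi_\sigma((t-t_i)/e_i)$, define

$$\phi_\sigma^i=\int_{I_i}\dot b_i\,\nu_i\cdot\dot x\,dt=-\int_{I_i}\ddot b_i\,\nu_i\cdot x\,dt .$$

Along any trajectory from (ii), $\nu_i\cdot f_i$ and $\nu_i\cdot\Delta_i$ are uniformly Lipschitz in $t$, and the latter is $1+O(\delta)$ on $I_i$. Write $\dot x=f_i+v_i^*\Delta_i-\dot\rho_i\Delta_i$ and integrate each term by parts. This gives

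$$|\phi_\sigma^i-\psi_\sigma(r_i)|\le C\delta\eta+C_\delta\kappa D, \tag{21}$$

where $C$ does not depend on $\delta$, and neither constant depends on $K$.

Fix $\delta$ with $C\delta\le1/16$, and then take $\kappa$ small. By (20) and (21),

$$J_0+\phi_\sigma^1-\phi^2_\sigma\ge c_0(r_1-r_2)^2-\|\psi_\sigma'\|_\infty|r_1-r_2|-\eta/8\ge-\eta/4 . \tag{22}$$

Decrease $\kappa$, independently of $K$, so that $\sum_i|\nu_i|\,\|\ddot b_i\|_{L^1}\le1/2$. The state-dependent part of the functional in (22) then has norm at most one on $C([0,T];\mathbb R^n)$.

(iv) The control cost

Let $A(t)$ be $\{a_i^-,a_i^+\}$ on $I_i$, and the reference value elsewhere. Put $L_0(t,a_i^-)=\omega_i(t)$ on $I_i$, and $L_0=0$ for all other values in $A(t)$.

Let $d(a,a')$ be the maximum of $|f(t,x,a)-f(t,x,a')|$ over $[0,T]$ and a closed ball containing all trajectories. By Gronwall's inequality, $\|x^\alpha-x^{\alpha'}\|_\infty\le\Lambda\int d(\alpha,\alpha')\,dt$ for some $\Lambda$. Define

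$$L(t,a)=\min_{a'\in A(t)}\big[L_0(t,a')+\Lambda\,d(a,a')\big].$$

This cost does not depend on $N$. Let $J=y(T)+p_3\cdot x(t_3)-\text{const}$, with the same constant as in $J_0$. Take $\phi_\sigma^-=\phi_\sigma^1$, $\phi_\sigma^+=\phi_\sigma^2$, and $\tau$ between the windows.

Given any control $\alpha$, let $\alpha'(t)$ attain the minimum defining $L(t,\alpha(t))$. The penalty $\Lambda\int d$ covers the change in the state-dependent terms. So (22) for $\alpha'$ implies (6) for $\alpha$. The $K$ controls with $v=v^*$ and $r_1=r_2=r^k$ satisfy (5), by (21) and $L\le L_0$.

Apply Lemma 1, and replace evaluation at $t_3$ by a sufficiently narrow smooth average. We obtain $\ell$ with $\|\ell\|_{L^1}\le1$ and gap at least $\eta/2$. This proves (18). ∎

## V. EXAMPLES

*Example 1 (A steering rate):* Each vehicle in [1, Sec. V] has planar acceleration $a_1(\cos a_2,\sin a_2)$ and satisfies (1). Make the angle a state with a bounded rate:

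$$\ddot r=a_1(\cos\theta,\sin\theta),\qquad\dot\theta=a_2,\qquad|a_1|\le2,\quad|a_2|\le\omega,$$

where $\omega>0$. The two control fields are independent. Their bracket gives the second velocity direction, and brackets with the drift give both position directions. So B2 and B3 hold.

Average a state-velocity pair with $a_1=2$ at angle $\theta+\delta$ and one with $a_1=0$ at angle $\theta-\delta$. The resulting acceleration is not parallel to $(\cos\theta,\sin\theta)$ for small $\delta\ne0$. Hence (4) is nonconvex over every ball.

By Theorem 1, an open dense subset of the interior of the feasible initial states admits no exact finite relaxation. This holds for every rate bound, horizon, and stage cost. In particular, no such relaxation gives the right value for all quadratic tracking references.

*Example 2 (Pendulum):* For $\dot x_1=x_2$, $\dot x_2=-\sin x_1+a$, $|a|\le1$, conditions B2 and B3 hold everywhere. The functions $h(x,(0,\pm1))=1\mp\sin x_1$ are not both concave on any ball. The conclusion of Example 1 follows. Thus no finite dictionary of observables makes the relaxation of Section II exact from these initial states.

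*Example 3 (The exponent in (18)):* Let $\chi$ be a smooth probability density supported in $(0,1)$, and consider

$$\dot x_1=\chi(t)a,\qquad\dot x_2=\chi(t-1)\sin x_1,\qquad a\in[0,1],\quad x_0=0,\quad T=2,$$

with any cost $L(t,a)$. This system falls under part 2) of Theorem 2.

Divide $[0,1]$ into $k$ equal intervals. On the $i$th, $\sin$ is within $k^{-2}$ of an affine function $l_i$. Let $\mathcal Z_i$ consist of the curves whose components $(x_1,y)$ come from a relaxed control, with $x_1(1)$ in the $i$th interval, $x_2(0)=0$, and

$$|\dot x_2-\chi(t-1)l_i(x_1)|\le\chi(t-1)k^{-2}.$$

Each $\mathcal Z_i$ is convex and closed under splicing. The convex combinations $\sum\theta_iw_i$, $w_i\in\mathcal Z_i$, with extra states $(\theta_i,\theta_iw_i)_{i\le k}$, form a relaxation of order $4k$. Its gap is at most $2k^{-2}\|\ell\|_{L^1}$. So the exponent in (18) is attained.

## VI. CONCLUSION

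Under Assumptions 1 and 2, finitely many extra states can give exactness throughout $\Omega$ only when the COCP's dynamic constraint is already convex over $\Omega$. For general $C^2$ dynamics without state constraints, the sufficient condition of [1], imposed on the convex hulls of the reachable sets, is also necessary for exactness under all control costs.

Both theorems concern relaxations in which $x$ is a linear function of the variables and which serve all linear perturbations $\ell$. They do not exclude exactness for one cost or a restricted family of costs. Nor do they exclude a nonlinear change of coordinates that also changes the class of costs, although they apply again in the new coordinates. It remains open whether Theorem 1 extends to arbitrary dependence on the control, and what the best gap is for a given system as a function of $N$.
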